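\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inr}{inr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CC}{\mathcal{CC}}
\newcommand{\Reach}{\mathcal{R}}
\newcommand{\Gauss}{\mathcal{N}}
\newcommand{\Kant}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Brunn--Minkowski inequality for reachable sets of nonlinear differential inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

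\begin{abstract}
For a constant right-hand side, a step of the set-valued Euler scheme is a Minkowski sum, and the Brunn--Minkowski inequality bounds its volume from below. We determine how much of this bound survives when the right-hand side $F$ is an $L$-Lipschitz map with convex compact values in $\R^d$. For every $0<\gamma<2^{-(d-1)/2}$, the Euler map $\Phi(x)=x+hF(x)$ satisfies
\[\vol(\Phi(M))^{1/d}\ge(1-CLh)\vol(M)^{1/d}+\gamma h\min_{x\in M}\vol(F(x))^{1/d}\]
for all nonempty compact sets $M$, where $C$ depends only on $d$ and $\gamma$. For $d\ge2$, no $\gamma>2^{-(d-1)/2}$ is admissible, even for arbitrarily small $L>0$. The borderline value remains open. The same threshold governs exact reachable sets with general compact initial sets and, for small $Lh$, the preimages of points under $\Phi$.
\end{abstract}

\section{Introduction}

We study the differential inclusion
\begin{equation}\label{odi}
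x'(t)\in F(t,x(t)),\quad x(0)\in X_0,
\end{equation}
where $X_0\subset\R^d$ is nonempty and compact, and $F$ is continuous, $L$-Lipschitz in $x$, and has nonempty convex compact values. Its reachable set $\Reach(T,X_0)$ consists of the states $x(T)$ of all solutions. For $T=Nh$ and $t_n=nh$, it is approximated by the Euler scheme
\[\Reach_h(t_{n+1},X_0)=\Phi(t_n,\Reach_h(t_n,X_0)),\quad\Reach_h(t_0,X_0)=X_0,\]
with $\Phi(t,x)=x+hF(t,x)$, see \cite{DF}. We omit $t$ when discussing a single step.

\medskip

The boundary tracking method of Rieger \cite{Rieger} starts from the observation that, for $Lh<1$, a point $x$ at depth $\delta$ in a compact set $M$ has an image $\Phi(x)$ at depth at least $(1-Lh)\delta$ in $\Phi(M)$, see \cite[Proposition 4]{Rieger}. For inradii in the maximum norm used there, this yields
\[\inr(\Phi(M))\ge(1-Lh)\inr(M)+h\min_{x\in M}\inr(F(x)).\]
We ask whether volumes obey a similar law. More precisely, for which $\gamma>0$ is there a constant $C=C(d,\gamma)$ such that
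\begin{equation}\label{question}
\vol(\Phi(M))^{1/d}\ge(1-CLh)\vol(M)^{1/d}+\gamma h\min_{x\in M}\vol(F(x))^{1/d}
\end{equation}
holds for all $L$-Lipschitz $F$, all $h>0$, and all nonempty compact $M$? Volume measures the uncertainty generated by \eqref{odi}, and it enters the cost estimates of grid-based methods, see \cite{RW}. For constant $F$, estimate \eqref{question} with $\gamma=1$ is the Brunn--Minkowski inequality. One cannot reduce the problem to this case by freezing $F$, because a thin set $F(x)$ may lose its entire volume under a perturbation that is tiny compared with its diameter.

\medskip

Geometric properties of reachable sets, such as interior balls and perimeter bounds, are established in \cite{CC} and \cite{CF} under additional assumptions on the smoothness of the dynamics and the shape of the velocity sets. The paper \cite{Lorenz} expresses the derivative of the volume as a boundary integral. These results do not bound the growth from below in terms of $\vol(F(x))$ and $L$ alone.

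Nonlinear Brunn--Minkowski inequalities are available on spaces with a lower Ricci curvature bound, see e.g.\ \cite{CM}, and for group laws and related triangular products, see \cite{JTZ} and \cite{Pozuelo}. A Lipschitz differential inclusion has no such structure in general.

The closest result we know is the compensated integrability of Serre, see \cite[Theorem 2.3]{Serre1} and \cite[Theorem 2.2]{Serre2}. For ellipsoids $F(x)=A(x)B_1(0)$ with symmetric positive semidefinite $A(x)$, it gives the infinitesimal form of \eqref{question} with $\gamma=1$, and it needs only a bound on the divergence of $A$. It addresses neither finite steps nor general convex values.

\medskip

In view of these results, one might expect every $\gamma<1$ to be admissible. We show that the threshold is instead
\[\gamma_d:=2^{-(d-1)/2}.\]
Estimate \eqref{question} holds for every $\gamma<\gamma_d$ (Theorem \ref{main}). For $d\ge2$, it fails for every $\gamma>\gamma_d$ and every $C$, with arbitrarily small $L>0$ (Proposition \ref{optimal}). We do not know whether $\gamma_d$ itself is admissible. The same threshold applies to the exact reachable sets with general compact $X_0$ (Theorem \ref{exact}). For small $Lh$, it also applies to the volume of the preimages $\Phi^{-1}(y)$, whose connectedness is an essential tool in \cite{Rieger}. In the plane, the set reachable from a single point has at least $\frac12-o(1)$ times the area $T^2\inf\vol(F)$ as $LT\to0$, and the factor $\frac12$ is optimal.

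Section 2 converts random points of a convex set into gradient parameterizations of a part of that set. Section 3 combines these parameterizations with a transport problem whose cost is built from $F$. This gives a preliminary result, namely \eqref{question} with every $\gamma<1$ for control-affine systems with $d$ inputs. The constant $\gamma_d$ appears in Section 4, where we construct a well spread random point that depends on an arbitrary convex set in a Lipschitz way. Section 5 contains the matching examples.

\section{Notation and prerequisites from optimal transport}

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $B_r(x)$ for closed balls, and $\vol$ for Lebesgue measure. The space $\CC(\R^d)$ of nonempty convex compact sets carries the Hausdorff distance $\dist_H$. Measuring Lipschitz constants in another norm changes $C$ in \eqref{question}, but not $\gamma$. The Steiner point $s:\CC(\R^d)\to\R^d$ is $d$-Lipschitz and satisfies $s(K)\in K$, see \cite[Section 9.4]{AF}. On symmetric positive semidefinite matrices, the function $\det^{1/d}$ is monotone, concave, and superadditive.

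Let $w$ be a convex function on an open convex set. By Alexandrov's theorem, there is a Borel set $D_w$ of full measure such that at every $z_0\in D_w$, the function $w$ has a second-order expansion with Hessian $\nabla^2w(z_0)$, and
\[\nabla w(z)=\nabla w(z_0)+\nabla^2w(z_0)(z-z_0)+o(|z-z_0|),\quad z\in D_w.\]
The distributional Hessian of $w$ dominates $\nabla^2w$. Since almost no point has two preimages under $\nabla w$, the area formula gives
\begin{equation}\label{area}
\vol(\nabla w(E))=\int_E\det\nabla^2w(z)\,dz\quad\text{for all Borel sets }E\subset D_w,
\end{equation}
see \cite[Section 4]{McCann}.

Let $\Gauss$ be the standard Gaussian measure on $\R^d$, with density $\varphi$. By Brenier's theorem \cite[Theorem 2.12]{Villani}, for every compactly supported probability measure $\mu$ there is a unique convex $\psi_\mu:\R^d\to\R$ with $\int\psi_\mu\,d\Gauss=0$ whose gradient pushes $\Gauss$ forward to $\mu$.

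\medskip

The following lemma is a special case of a theorem of Ruan \cite{Ruan}. Closely related results are due to Letrouit and Manole \cite{LM} and to OpenAI \cite{OpenAI}. As these are recent preprints, we include a derivation from the convexity of the entropy.

\begin{lemma}\label{stability}
If $Y_0$ and $Y_1$ are bounded random vectors on a common probability space with laws $\mu_0$ and $\mu_1$, then
\[\|\psi_{\mu_1}-\psi_{\mu_0}\|_{L^2(\Gauss)}\le\|Y_1-Y_0\|_{L^2}.\]
\end{lemma}
\begin{proof}
Let $f$ be bounded and measurable with $\int f\,d\Gauss=0$, and set $\Gauss_t:=(1+tf)\Gauss$ for small $t\ge0$. The entropy $H\ge0$ relative to $\Gauss$ satisfies $2H(\Gauss_t)=t^2\|f\|^2_{L^2(\Gauss)}+O(t^3)$. Let $\Kant_t(\mu)$ be the maximum of $\E\langle Z,Y\rangle$ over all couplings $(Z,Y)$ of $\Gauss_t$ and $\mu$.

Assume first that the laws $\mu_s$ of $Y_s:=(1-s)Y_0+sY_1$ are absolutely continuous for all $s\in[0,1]$, and let $\Theta_{s,t}$ be the Brenier map from $\mu_s$ to $\Gauss_t$. Up to a constant, $H$ is the sum of the entropy relative to Lebesgue measure and half the second moment. The former is convex along generalized geodesics \cite[Proposition 9.3.9]{AGS}. Hence, for $\lambda\in(0,1)$,
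\begin{align*}
0&\le H\big(((1-\lambda)\Theta_{s,0}+\lambda\Theta_{s,t})_\#\mu_s\big)\\
&\le\lambda H(\Gauss_t)-\tfrac12\lambda(1-\lambda)\|\Theta_{s,t}-\Theta_{s,0}\|^2_{L^2(\mu_s)}.
\end{align*}
Dividing by $\lambda$ and letting $\lambda\to0$ gives $\|\Theta_{s,t}-\Theta_{s,0}\|^2_{L^2(\mu_s)}\le2H(\Gauss_t)$. The coupling $(\Theta_{s,t}(Y_s),Y_{s'})$ shows that
\[\Kant_t(\mu_{s'})\ge\Kant_t(\mu_s)+(s'-s)\,\E\langle\Theta_{s,t}(Y_s),Y_1-Y_0\rangle\]
for all $s,s'\in[0,1]$. Thus $s\mapsto\Kant_t(\mu_s)$ is convex and Lipschitz, and the last expectation is its derivative for almost every $s$. Integration in $s$ and the Cauchy--Schwarz inequality yield
\begin{equation}\label{mixed}
\big(\Kant_t(\mu_1)-\Kant_0(\mu_1)\big)-\big(\Kant_t(\mu_0)-\Kant_0(\mu_0)\big)\le\sqrt{2H(\Gauss_t)}\,\|Y_1-Y_0\|_{L^2}.
\end{equation}
To obtain \eqref{mixed} in general, add to $Y_0$ and $Y_1$ the same independent vector, uniformly distributed in $B_r(0)$, and let $r\to0$.

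For $\mu\in\{\mu_0,\mu_1\}$, let $\psi_{\mu,t}$ be the Brenier potential from $\Gauss_t$ to $\mu$ that vanishes at the origin. It minimizes $\int\psi\,d\Gauss_t+\int\psi^*d\mu$, where $\psi^*$ is the convex conjugate, and the minimum is $\Kant_t(\mu)$. Therefore
\[t\int f\psi_{\mu,t}\,d\Gauss\le\Kant_t(\mu)-\Kant_0(\mu)\le t\int f\psi_\mu\,d\Gauss.\]
The functions $\psi_{\mu,t}$ are convex and equi-Lipschitz. The gradient of any locally uniform limit as $t\to0$ pushes $\Gauss$ forward to $\mu$, so that $\psi_{\mu,t}\to\psi_\mu-\psi_\mu(0)$. Dividing \eqref{mixed} by $t$ and letting $t\to0$, we find
\[\int f(\psi_{\mu_1}-\psi_{\mu_0})\,d\Gauss\le\|f\|_{L^2(\Gauss)}\|Y_1-Y_0\|_{L^2}.\]
Such $f$ are dense among the functions in $L^2(\Gauss)$ with mean zero.
\end{proof}

We will need random vectors whose density is bounded except for a small amount of mass.

\begin{definition}
Let $v,\eps\ge0$. A random vector $Y$ in $\R^d$ is called $(v,\eps)$-spread if
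\[v\,(\Prob(Y\in A)-\eps)\le\vol(A)\quad\text{for all Borel sets }A\subset\R^d.\]
\end{definition}

Mollification turns this property and Lemma \ref{stability} into pointwise estimates. It is important that the constants do not depend on the size or the shape of the range of $Y$.

\begin{proposition}\label{gradient}
Let $\theta\in(0,1)$. There exist $\eps>0$, $C_1>0$, a closed ball $B$, and a continuous probability density $p>0$ on $B$, all depending only on $d$ and $\theta$, with the following property. To every bounded random vector $Y$ one can assign a convex function $\Psi_Y\in C^\infty(\R^d)$ such that for all $z\in B$,
\begin{itemize}
\item[a)] $\nabla\Psi_Y(z)\in K$ whenever $K\in\CC(\R^d)$ and $Y\in K$ almost surely,
\item[b)] $|\nabla^j\Psi_Y(z)-\nabla^j\Psi_{\tilde Y}(z)|\le C_1\|Y-\tilde Y\|_{L^2}$ for $j=0,1,2$,
\item[c)] $\det\nabla^2\Psi_Y(z)\ge\theta^dv\,p(z)$ whenever $Y$ is $(v,\eps)$-spread.
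\end{itemize}
\end{proposition}
\begin{proof}
Let $\tau:=\theta^{1/3}$, choose $B$ with $\Gauss(B)\ge\tau^d$, and set $p:=\varphi/\Gauss(B)$. Choose a smooth probability density $\eta$ with compact support such that $\eta*\varphi^{1/d}\ge\tau\varphi^{1/d}$ on $B$. If $Y$ has law $\mu$, define $\Psi_Y:=\eta*\psi_\mu$.

Statement a) holds because $\nabla\psi_\mu\in K$ almost everywhere. For b), put the derivatives on $\eta$ and use the Cauchy--Schwarz inequality and Lemma \ref{stability}, noting that $\varphi$ has a positive lower bound on compact sets.

For c), we may assume $v>0$. Let $J:=v^{-1}\det\nabla^2\psi_\mu$ and $E:=\{z\in D_{\psi_\mu}:J(z)<\varphi(z)\}$. If $A\supset\nabla\psi_\mu(E)$ is a Borel set of the same volume, then \eqref{area} gives
\[\int_E\varphi\le\mu(A)\le v^{-1}\vol(A)+\eps=\int_EJ+\eps.\]
Hence $\zeta:=\max\{\varphi-J,0\}$ has integral at most $\eps$. Since $J^{1/d}\ge\varphi^{1/d}-\zeta^{1/d}$, two applications of Jensen's inequality show that on $B$,
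\[(v^{-1}\det\nabla^2\Psi_Y)^{1/d}\ge\eta*J^{1/d}\ge\tau\varphi^{1/d}-(\eps\max\eta)^{1/d}.\]
For sufficiently small $\eps$, the right-hand side is at least $\tau^2\varphi^{1/d}\ge\theta p^{1/d}$.
\end{proof}

\section{The volume of Euler images and preimages}

Fix $\theta\in(0,1)$ and the objects $\eps$, $C_1$, $B$, and $p$ from Proposition \ref{gradient}. Let $G:\R^d\to\CC(\R^d)$ and $v:\R^d\to[0,\infty)$ be continuous. In the next two propositions, we assume that there are random vectors $Y_x\in G(x)$ on a common probability space such that
\begin{equation}\label{standing}
Y_x\text{ is }(v(x),\eps)\text{-spread},\quad\|Y_x-Y_{\tilde x}\|_{L^2}\le l|x-\tilde x|,\quad k:=C_1l<1.
\end{equation}
For $x\in\R^d$ and $z\in B$, define
\[S(x,z):=\langle x,z\rangle+\Psi_{Y_x}(z),\quad P_z(x):=\nabla_zS(x,z),\quad Q(x,z):=\nabla_z^2S(x,z).\]
By Proposition \ref{gradient}, these functions are jointly continuous, $S$ is convex in $z$, and
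\begin{gather}
P_z(x)\in x+G(x),\qquad\det Q(x,z)\ge\theta^dv(x)p(z),\label{PQ}\\
(1-k)|x-\tilde x|\le|P_z(x)-P_z(\tilde x)|\le(1+k)|x-\tilde x|.\label{bilip}
\end{gather}
Continuity of $Q$ implies that, as $(x,z)\to(x_0,z_0)$,
\begin{equation}\label{expansion}
P_z(x)=P_{z_0}(x)+Q(x_0,z_0)(z-z_0)+o(|z-z_0|).
\end{equation}

The next proof is modelled on McCann's proof \cite{McCann} of the Brunn--Minkowski inequality, with $S$ in place of the scalar product. This choice splits the relevant Jacobian into two positive semidefinite matrices without an error term.

\begin{proposition}\label{image}
Assume \eqref{standing}. If $M\subset\R^d$ is compact and $m>0$ is a continuous probability density on $M$, then
\[\vol((\id+G)(M))\ge\int_M\big(1-k+\theta\,(m(x)v(x))^{1/d}\big)^d\,dx.\]
\end{proposition}
\begin{proof}
By Kantorovich duality for a continuous cost on compact sets \cite[Chapter 1]{Santambrogio}, there are a continuous function $u$ on $M$ and a coupling $\pi$ of $m\,dx$ and $p\,dz$ such that, for $\pi$-almost every $(x,z)$, the maximum
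\[w(z):=\max_{\tilde x\in M}\big(S(\tilde x,z)-u(\tilde x)\big)\]
is attained at $x$. The function $w$ is convex. Let $D_w$ be its Alexandrov set in the interior of $B$. If $z\in D_w$ and $x$ is a maximizer, then $w-S(x,\cdot)$ is minimal at $z$, so that
\[\nabla w(z)=P_z(x),\qquad W(z):=\nabla^2w(z)-Q(x,z)\ge0.\]
By \eqref{bilip}, the maximizer $x=\xi(z)$ is unique. As $M$ is compact, $\xi$ is continuous on $D_w$. By the choice of $\pi$, it pushes $p\,dz$ forward to $m\,dx$.

Fix $z_0\in D_w$ and set $x_0:=\xi(z_0)$. Comparing the expansion of $\nabla w$ with \eqref{expansion}, we obtain
\[P_{z_0}(\xi(z))=P_{z_0}(x_0)+W(z_0)(z-z_0)+o(|z-z_0|),\quad z\in D_w.\]
Consequently, $\xi(D_w\cap B_r(z_0))$ is contained in a set of the form
\[A_r:=M\cap P_{z_0}^{-1}\big(P_{z_0}(x_0)+W(z_0)B_r(0)+B_{o(r)}(0)\big).\]
By \eqref{bilip}, these sets shrink to $x_0$ as $r\to0$, and
\[\vol(A_r)\le(1-k)^{-d}\big(\det W(z_0)+o(1)\big)\vol(B_r(0)).\]
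Since $\int_{B_r(z_0)}p\le\int_{A_r}m$, it follows that $\det W(z_0)\ge(1-k)^dp(z_0)/m(x_0)$. Superadditivity of $\det^{1/d}$ and \eqref{PQ} now give
\[\det\nabla^2w(z)\ge p(z)\big((1-k)\,m(\xi(z))^{-1/d}+\theta\,v(\xi(z))^{1/d}\big)^d\]
for all $z\in D_w$. By \eqref{PQ}, we have $\nabla w(D_w)\subset(\id+G)(M)$. The assertion follows from \eqref{area} and the push-forward property of $\xi$.
\end{proof}

The same parameterization controls the preimages of points.

\begin{proposition}\label{preimage}
Assume \eqref{standing}. Then for every $y\in\R^d$,
\[\vol(\{x\in\R^d:y\in x+G(x)\})\ge\theta^d(1+k)^{-d}\inf v.\]
\end{proposition}
\begin{proof}
We may assume $\inf v>0$. For $z\in B$, the map $P_z-\id$ is a contraction, so there is a unique $\xi(z)$ with $P_z(\xi(z))=y$. By \eqref{PQ}, this point belongs to the set in question. Estimate \eqref{bilip} gives
\[(1-k)|\xi(z)-\xi(z_0)|\le|P_z(\xi(z_0))-P_{z_0}(\xi(z_0))|.\]
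Hence $\xi$ is continuous, and it is Lipschitz because $Q$ is bounded on $\xi(B)\times B$. As $Q$ is positive definite, $z\mapsto P_z(x)$ is injective on $B$ for every $x$, and so $\xi$ is injective.

If $\xi$ is differentiable at an interior point $z$ of $B$, then \eqref{bilip} and \eqref{expansion} imply $|Q(\xi(z),z)a|\le(1+k)|\xi'(z)a|$ for all $a\in\R^d$. Thus
\[|\det\xi'(z)|\ge(1+k)^{-d}\det Q(\xi(z),z)\ge\theta^d(1+k)^{-d}p(z)\inf v,\]
and the area formula completes the proof.
\end{proof}

For control-affine systems with $d$ inputs, a uniformly distributed control provides the random vectors. This leads to a preliminary answer to our question.

\begin{theorem}\label{affine}
For every $\gamma\in(0,1)$ there is $C=C(d,\gamma)$ with the following property. Let $F(x)=f(x)+A(x)U$, where $A(x)\in\R^{d\times d}$, the set $U\in\CC(\R^d)$ has positive volume, and $x\mapsto f(x)+A(x)u$ is $L$-Lipschitz for every $u\in U$. Then \eqref{question} holds for all $h>0$ and all nonempty compact $M$.
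\end{theorem}
\begin{proof}
Set $\theta:=\gamma$ and $C:=C_1$. If $\vol(M)=0$ or $CLh\ge1$, then \eqref{question} follows from the fact that $\Phi(M)$ contains a translate of $hF(x)$ for each $x\in M$. Otherwise, let $u$ be uniformly distributed in $U$. The vectors $Y_x:=h(f(x)+A(x)u)$ satisfy \eqref{standing} with $G=hF$, $v(x)=h^d\vol(F(x))$, and $l=Lh$. Apply Proposition \ref{image} with $m=1/\vol(M)$.
\end{proof}

\section{Geometric considerations}

A general Lipschitz map with convex values also admits a Lipschitz parameterization \cite[Chapter 9]{AF}, but the classical theorems give no bound on the density of the resulting random points. Our plan is to slice the convex set one direction at a time, as in Knothe's construction \cite{Knothe}. However, the directions are random, and the law of the relative height of each slice is fixed in advance, independently of the set. This makes the construction stable, at the price of a factor $2^{j-1}$ in the density when a $j$-dimensional set is sliced. The product of these factors is the reciprocal of
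\[\kappa_d:=\gamma_d^d=2^{-d(d-1)/2}.\]

\subsection{Random points of convex sets}

Let $d\ge2$, let $\nu$ be a unit vector, let $\lambda\in(0,1)$, and set $\bar\lambda:=\min\{\lambda,1-\lambda\}$. For $K\in\CC(\R^d)$, let $[a_K,b_K]$ be the range of $\langle\cdot,\nu\rangle$ on $K$, and define
\begin{gather*}
t_K:=(1-\lambda)a_K+\lambda b_K,\qquad K[\nu,\lambda]:=\{y\in K:\langle y,\nu\rangle=t_K\},\\
q_K:=\bar\lambda\,(b_K-a_K)/\diam K\in[0,\tfrac12],
\end{gather*}
with $q_K:=0$ for singletons. The following lemma describes the stability and the size of these slices.

\begin{lemma}\label{slices}
Let $K,\tilde K\in\CC(\R^d)$.
\begin{itemize}
\item[a)] If $q_K,q_{\tilde K}\ge c>0$, then
\[\dist_H(K[\nu,\lambda],\tilde K[\nu,\lambda])\le(1+2/c)\dist_H(K,\tilde K).\]
\item[b)] We have $d\,\bar\lambda^{d-1}\vol(K)\le(b_K-a_K)\vol_{d-1}(K[\nu,\lambda])$.
\end{itemize}
\end{lemma}
\begin{proof}
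a) Let $\delta:=\dist_H(K,\tilde K)$, so that $|t_K-t_{\tilde K}|\le\delta$. For $y\in K[\nu,\lambda]$, choose $\tilde y\in\tilde K$ with $|y-\tilde y|\le\delta$. Then $|\langle\tilde y,\nu\rangle-t_{\tilde K}|\le2\delta$. If $\langle\tilde y,\nu\rangle\le t_{\tilde K}$, take $y^*\in\tilde K$ with $\langle y^*,\nu\rangle=b_{\tilde K}$. Since
\[\langle y^*-\tilde y,\nu\rangle\ge\bar\lambda(b_{\tilde K}-a_{\tilde K})\ge c\,|y^*-\tilde y|,\]
the segment from $\tilde y$ to $y^*$ meets $\tilde K[\nu,\lambda]$ within distance $2\delta/c$ of $\tilde y$. In the opposite case, use $a_{\tilde K}$ instead of $b_{\tilde K}$. Finally, exchange $K$ and $\tilde K$.

b) We may assume $\vol(K)>0$. By Brunn's theorem, the function $r(s):=\vol_{d-1}(K[\nu,s])^{1/(d-1)}$ is concave on $(0,1)$. Hence there are $\alpha,\beta\ge0$ with $r(s)\le\alpha(1-s)+\beta s$ and equality at $s=\lambda$. In particular, $\alpha+\beta\le r(\lambda)/\bar\lambda$. The triangle inequality in $L^{d-1}(0,1)$ gives
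\[\frac{\vol(K)}{b_K-a_K}=\int_0^1r(s)^{d-1}ds\le\frac{(\alpha+\beta)^{d-1}}{d}\le\frac{r(\lambda)^{d-1}}{d\,\bar\lambda^{d-1}}.\qedhere\]
\end{proof}

A slice can be unstable when $q_K$ is small. This event has small probability, and when it occurs, we move the random point towards the Steiner point.

\begin{proposition}\label{selection}
For every $d\ge1$ and $\eps>0$, there are a constant $C_2$, a probability space $\Omega$, and a measurable map $(K,\omega)\mapsto Y_K(\omega)\in K$ on $\CC(\R^d)\times\Omega$ such that every $Y_K$ is $(\kappa_d\vol(K),\eps)$-spread and
\[|Y_K(\omega)-Y_{\tilde K}(\omega)|\le C_2\dist_H(K,\tilde K)\quad\text{for all }K,\tilde K,\omega.\]
\end{proposition}
\begin{proof}
For $d=1$, take $Y_{[a,b]}:=(1-\lambda)a+\lambda b$ with $\lambda$ uniformly distributed in $(0,1)$. Let $d\ge2$, and let $Y'$ and $C_2'$ be given by the statement for $d-1$ and $\eps/2$. For a constant $c>0$ to be fixed below, we proceed as follows.

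\bigskip

\noindent\fbox{\begin{minipage}{0.97\textwidth}
\begin{itemize}
\item[1.] Draw $\nu$ uniformly from the unit sphere and $\lambda$ from the probability density $d\,2^{d-1}\bar\lambda^{d-1}$ on $(0,1)$, independently of each other and of $Y'$.
\item[2.] Identify $\nu^\perp$ with $\R^{d-1}$ by a linear isometry that is measurable in $\nu$, and set $Z_K:=t_K\nu+Y'_{K[\nu,\lambda]-t_K\nu}$.
\item[3.] Set $\chi_K:=\min\{1,\max\{0,q_K/c-1\}\}$.
\item[4.] Set $Y_K:=s(K)+\chi_K(Z_K-s(K))$.
\end{itemize}
\end{minipage}}

\bigskip

Since $Z_K\in K[\nu,\lambda]$ and $s(K)\in K$, we have $Y_K\in K$. The slice is upper semicontinuous in $(K,\nu,\lambda)$, so the construction is measurable.

\medskip

\emph{Spread.} Let $\vol(K)>0$, and let $A$ be a Borel set. By the induction hypothesis and Lemma \ref{slices} b),
\begin{align*}
\Prob(Z_K\in A\mid\nu,\lambda)-\frac\eps2
&\le\frac{\vol_{d-1}(A\cap K[\nu,\lambda])}{\kappa_{d-1}\vol_{d-1}(K[\nu,\lambda])}\\
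&\le\frac{(b_K-a_K)\vol_{d-1}(A\cap K[\nu,\lambda])}{\kappa_{d-1}\,d\,\bar\lambda^{d-1}\vol(K)}.
\end{align*}
Integrating with respect to the laws of $\lambda$ and $\nu$ and using $\kappa_d=2^{1-d}\kappa_{d-1}$, we obtain
\[\Prob(Z_K\in A)\le\frac{\vol(A)}{\kappa_d\vol(K)}+\frac\eps2.\]
If the unit vector $\nu_K$ is parallel to a diameter of $K$, then $q_K\ge\bar\lambda|\langle\nu,\nu_K\rangle|$. This lower bound is almost surely positive, and its law does not depend on $K$. We can therefore fix $c=c(d,\eps)$ such that $\Prob(q_K<2c)\le\eps/2$. Outside this event, $Y_K=Z_K$. Hence $Y_K$ is $(\kappa_d\vol(K),\eps)$-spread. For $\vol(K)=0$, there is nothing to prove.

\medskip

\emph{Lipschitz continuity.} Fix $\omega$, and let $\delta:=\dist_H(K,\tilde K)$. Widths and diameters are $2$-Lipschitz, so that
\begin{align*}
|q_K-q_{\tilde K}|\diam K&\le|q_K\diam K-q_{\tilde K}\diam\tilde K|\\
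&\quad+q_{\tilde K}|\diam\tilde K-\diam K|\le2\delta.
\end{align*}
By symmetry, we may assume $\chi_K\ge\chi_{\tilde K}$. Write
\begin{align*}
Y_K-Y_{\tilde K}&=(1-\chi_{\tilde K})(s(K)-s(\tilde K))+(\chi_K-\chi_{\tilde K})(Z_K-s(K))\\
&\quad+\chi_{\tilde K}(Z_K-Z_{\tilde K}).
\end{align*}
The first term has norm at most $d\delta$. The second has norm at most $2\delta/c$, because $|Z_K-s(K)|\le\diam K$. The third vanishes unless $q_K,q_{\tilde K}>c$, and in that case Lemma \ref{slices} a) bounds it by $(1+C_2'(1+2/c))\delta$.
\end{proof}

\subsection{Application to differential inclusions}

Propositions \ref{image}, \ref{preimage}, and \ref{selection} yield the inequality in its final form. The minimum in \eqref{question} can even be replaced by an average.

\begin{theorem}\label{main}
For every $\gamma\in(0,\gamma_d)$ there is $C=C(d,\gamma)$ such that the following statements hold for all $L$-Lipschitz maps $F:\R^d\to\CC(\R^d)$ and all $h>0$.
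\begin{itemize}
\item[a)] Estimate \eqref{question} holds for every nonempty compact $M$. If $\vol(M)>0$, then
\[\vol(\Phi(M))^{1/d}\ge(1-CLh)\vol(M)^{1/d}+\frac{\gamma h}{\vol(M)}\int_M\vol(F(x))^{1/d}dx.\]
\item[b)] If $CLh<1$, then for every $y\in\R^d$,
\begin{equation}\label{fiber}
\vol(\Phi^{-1}(y))^{1/d}\ge\frac{\gamma h}{1+CLh}\inf_{x\in\R^d}\vol(F(x))^{1/d}.
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
Take $\eps$ and $C_1$ from Proposition \ref{gradient} for $\theta:=\gamma/\gamma_d$, take $C_2$ from Proposition \ref{selection} for this $\eps$, and set $C:=C_1C_2$. If $\vol(M)=0$ or $CLh\ge1$, then a) is trivial as in Theorem \ref{affine}.

Let $CLh<1$. The random vectors $Y_x:=Y_{hF(x)}$ satisfy \eqref{standing} with $G=hF$, $v(x)=\gamma_d^dh^d\vol(F(x))$, and $k=CLh$. Proposition \ref{preimage} gives b). Proposition \ref{image} gives
\begin{equation}\label{weighted}
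\vol(\Phi(M))\ge\int_M\big(1-CLh+\gamma h\,(m(x)\vol(F(x)))^{1/d}\big)^d\,dx
\end{equation}
for every continuous probability density $m>0$ on $M$. Statement a) follows from the choice $m=1/\vol(M)$ and Jensen's inequality.
\end{proof}

Since the loss in a single step is of order $Lh$, the estimate passes to the exact reachable sets.

\begin{theorem}\label{exact}
Let $\gamma\in(0,\gamma_d)$ and $C$ be as in Theorem \ref{main}. Let $F:[0,T]\times\R^d\to\CC(\R^d)$ be continuous and $L$-Lipschitz in $x$, let $X_0$ be nonempty and compact, and set $r(t):=\min_{x\in\Reach(t,X_0)}\vol(F(t,x))^{1/d}$. Then
\begin{equation}\label{flow}
\vol(\Reach(T,X_0))^{1/d}\ge e^{-CLT}\vol(X_0)^{1/d}+\gamma\int_0^Te^{-CL(T-t)}r(t)\,dt.
\end{equation}
If every $F(t,\cdot)$ is as in Theorem \ref{affine}, then \eqref{flow} holds for every $\gamma\in(0,1)$ with the constant from that theorem.
\end{theorem}
\begin{proof}
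Let $h=T/N$ with $CLh<1$, and let $r_n$ be the minimum of $\vol(F(t_n,\cdot))^{1/d}$ on $\Reach_h(t_n,X_0)$. Iterating \eqref{question} gives
\begin{align*}
\vol(\Reach_h(T,X_0))^{1/d}&\ge(1-CLh)^N\vol(X_0)^{1/d}\\
&\quad+\gamma h\sum_{n=0}^{N-1}(1-CLh)^{N-1-n}r_n.
\end{align*}
The sets $\Reach(t,X_0)$ are compact and continuous in $t$, and by \cite{DF}, we have $\max_n\dist_H(\Reach_h(t_n,X_0),\Reach(t_n,X_0))\to0$ as $N\to\infty$. Since $\vol(F(\cdot,\cdot))$ is continuous, so is $r$, and $\max_n|r_n-r(t_n)|\to0$. Hence the right-hand side converges to that of \eqref{flow}. The assertion follows because volume is upper semicontinuous under Hausdorff convergence of compact sets.
\end{proof}

The infinitesimal form of the theorem bounds the flux through the boundary from below. It is a counterpart of Serre's inequality for arbitrary convex values. For the ellipsoids treated in \cite{Serre1} and \cite{Serre2}, the constants given there are better.

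\begin{corollary}\label{flux}
Let $d\ge2$, and let $\gamma$, $C$, and $F$ be as in Theorem \ref{main}. Let $M$ be the closure of a bounded domain with $C^2$ boundary and outer unit normal $\nu$. Then
\begin{multline*}
\int_{\partial M}\max_{f\in F(b)}\langle f,\nu(b)\rangle\,d\mathcal H^{d-1}(b)+d\,CL\vol(M)\\
\ge d\,\gamma\Big(\int_M\vol(F(x))^{\frac1{d-1}}dx\Big)^{\frac{d-1}d}.
\end{multline*}
\end{corollary}
\begin{proof}
Let $g(b)$ be the integrand on the left, let $\varrho$ bound all velocities on $M$, and let $h$ be small. A point $y=x+hf\in\Phi(M)$ either lies in $M$ at depth greater than $\varrho h$, or it has the form $y=b+s\nu(b)$ with $b\in\partial M$ and $|s|\le\varrho h$. In the second case, $|x-b|\le2\varrho h$, so that $\langle x-b,\nu(b)\rangle\le O(h^2)$ and $s\le hg(b)+O(h^2)$. Integration in the coordinates $(b,s)$ yields
\[\vol(\Phi(M))\le\vol(M)+h\int_{\partial M}g\,d\mathcal H^{d-1}+O(h^2).\]
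Comparing the terms of first order with those in \eqref{weighted}, we find
\[\int_{\partial M}g\,d\mathcal H^{d-1}+d\,CL\vol(M)\ge d\,\gamma\int_M(m(x)\vol(F(x)))^{1/d}dx.\]
Take $m$ proportional to $\vol(F(x))^{1/(d-1)}+\tau$ and let $\tau\searrow0$.
\end{proof}

\section{Examples}

Throughout this section, $d\ge2$. We show that the threshold $\gamma_d$ is optimal, discuss initial sets consisting of one point, and examine the role of convexity.

\subsection{Optimality of the threshold}

The idea is to use velocity sets whose bulk points back into the current set, where it creates no new volume. For $\sigma\in[-1,1]^{d-1}$ and $u\in[-1,1]^d$, define
\[g_i(\sigma,u):=u_i\prod_{j<i}(1-\sigma_ju_j),\quad i=1,\ldots,d.\]
Since $1-\sum_{j<i}\sigma_jg_j=\prod_{j<i}(1-\sigma_ju_j)$, the range of $g(\sigma,\cdot)$ is the convex polytope
\[K(\sigma)=\Big\{y\in\R^d:\sum_{j<i}\sigma_jy_j+|y_i|\le1\ \text{for}\ i=1,\ldots,d\Big\}.\]
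The map $g(\sigma,\cdot)$ is triangular and injective on the open cube, so that
\[V(\sigma):=\vol(K(\sigma))=2\prod_{j<d}\int_{-1}^1(1-\sigma_js)^{d-j}ds.\]
Each factor is even and convex in $\sigma_j$. Hence
\[2^d=V(0)\le V(\sigma)\le V_*:=2^{d(d+1)/2}/d!,\]
and $V(\sigma)=V_*$ for $\sigma\in\{-1,1\}^{d-1}$. With $|x|_1:=\sum_i|x_i|$, the cross-polytope $M_*:=\{x:|x|_1\le1\}$ satisfies
\begin{equation}\label{ratio}
\vol(M_*)=2^d/d!=\gamma_d^d\,V_*.
\end{equation}

For $\delta\in(0,1]$ and $j<d$, set $\sigma^\delta_j(x):=\max\{-1,\min\{1,x_j/\delta\}\}$. Let $F_\delta(x)$ be the polytope obtained from $K(\sigma^\delta(x))$ by stretching the last coordinate by the factor $V_*/V(\sigma^\delta(x))$. Then $\vol(F_\delta(x))=V_*$ for all $x$, and $F_\delta(x)\subset\varrho M_*$ with $\varrho$ depending only on $d$.

The $i$-th component of the resulting parameterization of $F_\delta$ is Lipschitz in $x$ with a constant $O(1/\delta)$, uniformly in $u$, and it involves only the coordinates $x_1,\ldots,x_{i-1}$. Therefore, with $\Lambda_\tau:=\operatorname{diag}(\tau,\tau^2,\ldots,\tau^d)$ and $\tau\in(0,1]$, the map
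\begin{equation}\label{scaling}
x\mapsto\Lambda_\tau F_\delta(\Lambda_\tau^{-1}x)
\end{equation}
has a Lipschitz constant $O(\tau/\delta)$. This change of variables multiplies the volumes of all velocity sets, initial sets, images, preimages, and reachable sets by the same factor $\det\Lambda_\tau$.

\begin{proposition}\label{optimal}
Let $d\ge2$, $\gamma>\gamma_d$, and $C\ge0$. There are time-independent $L$-Lipschitz maps $F$ with arbitrarily small $L>0$, whose values are convex polytopes of equal positive volume, such that
\begin{itemize}
\item[a)] for a convex polytope $M=X_0$, estimates \eqref{question} and \eqref{flow} fail for all sufficiently small $h>0$ and $T>0$,
\item[b)] estimate \eqref{fiber} fails for the map $-F$ with $h=1$ and $y=0$.
\end{itemize}
\end{proposition}
\begin{proof}
We first consider $F_\delta$ and write $c$ for constants depending only on $d$. Let $\Sigma:=\{y:\min_{j<d}|y_j|\le2\delta\}$, let $0<h\le\delta/\varrho$, and let $A$ be either $\Phi(M_*)$ or $\Reach(h,M_*)$. Clearly, $A\subset(1+\varrho h)M_*$.

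Let $y\in A\setminus\Sigma$ and $\sigma:=(\sign y_j)_{j<d}$. Then $F_\delta=K(\sigma)$ on $y+\delta M_*$. This set contains the starting point of every Euler step ending at $y$, as well as every trajectory of duration $h$ ending there. By convexity, $y=x+hf$ with $x\in M_*$ and $f\in K(\sigma)$, and therefore
\[|y|_1=\sum_{j<d}\sigma_jy_j+|y_d|\le|x|_1+h\Big(\sum_{j<d}\sigma_jf_j+|f_d|\Big)\le1+h.\]
It follows that
\[A\subset(1+h)M_*\cup\big(\Sigma\cap((1+\varrho h)M_*\setminus M_*)\big).\]
The second set meets every line parallel to the last axis in length at most $2\varrho h$, and its projection along this axis has measure at most $c\delta$. Hence $\vol(A)\le((1+h)^d+c\delta h)\vol(M_*)$, and \eqref{ratio} gives
\begin{equation}\label{upper1}
\vol(A)^{1/d}\le\vol(M_*)^{1/d}+(1+c\delta)\gamma_d\,h\,V_*^{1/d}.
\end{equation}

For $-F_\delta$ and $h=1$, the preimage of the origin is $A':=\{x:x\in F_\delta(x)\}$. If $x\in A'\setminus\Sigma$, then $x\in K((\sign x_j)_{j<d})$, which implies $|x|_1\le1$. Thus $A'\subset M_*\cup(\Sigma\cap\varrho M_*)$, and
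\begin{equation}\label{upper2}
\vol(A')^{1/d}\le(1+c\delta)\gamma_d\,V_*^{1/d}.
\end{equation}

Fix $\delta$ with $(1+c\delta)\gamma_d<\gamma$. Let $F$ be the map \eqref{scaling}, and let $M:=\Lambda_\tau M_*$. By \eqref{ratio}, \eqref{upper1}, and \eqref{upper2}, the estimates \eqref{question}, \eqref{flow} with $T=h$, and \eqref{fiber} would imply that $(1+c\delta)\gamma_d$ is at least
\[\gamma-CL\gamma_d,\qquad\gamma e^{-CL\delta/\varrho}-CL\gamma_d,\qquad\text{and}\qquad\gamma/(1+CL),\]
respectively. As $L=O(\tau/\delta)$, all three conclusions are false for small $\tau$.
\end{proof}

\subsection{Reachable sets from a single point}

Let $c_d$ be the limit as $\ell\searrow0$ of the infimum of the quotients
\[\frac{\vol(\Reach(T,\{0\}))}{T^d\inf_{t,x}\vol(F(t,x))}\]
over all inclusions \eqref{odi} with $LT\le\ell$ and positive denominator. For constant $F$, the quotient equals $1$. We claim that
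\begin{equation}\label{point}
2^{-d(d-1)/2}\le c_d\le1/d!.
\end{equation}
The lower bound follows from Theorem \ref{exact}. For the upper bound, consider $F(x):=K(\sigma^\delta(x))$, whose values have volume at least $2^d$. The Lipschitz function
\[E(x):=\sum_{j<d}\int_0^{|x_j|}\min\{1,s/\delta\}\,ds+|x_d|\ \ge\ |x|_1-d\delta\]
satisfies $\frac{d}{dt}E(x(t))\le\sum_{j<d}\sigma_j^\delta(x(t))x_j'(t)+|x_d'(t)|\le1$ almost everywhere along every solution. Hence $\Reach(1,\{0\})\subset(1+d\delta)M_*$, and the quotient is at most $(1+d\delta)^d/d!$. Conjugation with $\Lambda_\tau$ leaves the quotient unchanged and makes $L$ arbitrarily small, which proves \eqref{point}.

In particular, $c_2=1/2$. For $d\ge3$, the two bounds differ, and we have not determined $c_d$.

\subsection{Failure for nonconvex values}

Estimate \eqref{fiber} has no analog for general compact values. Let $l\in(0,1)$, divide $[0,1]^d$ into $n^d$ congruent cubes, and let $Z$ be the set of their centers. With $|\cdot|_\infty$ denoting the maximum norm, the map
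\[G(x):=\bigcup_{z\in Z}\Big(z+\min\Big\{l|x-z|_\infty,\frac1{2n}\Big\}[-1,1]^d\Big)\]
is $l\sqrt d$-Lipschitz. Each value contains all but at most $(1+1/l)^d$ of the small cubes, so that $\inf_x\vol(G(x))\ge1/2$ for large $n$. On the other hand, $x\in G(x)$ forces $|x-z|_\infty\le l|x-z|_\infty$ for some $z\in Z$. For $F=-G$ and $h=1$, the preimage $\Phi^{-1}(0)$ is therefore the finite set $Z$, however small $l$ is.

\end{document}
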